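\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\rmd}{\,{\rm d}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A One-Period Identity Decides Time-Average Convergence\\ in Periodic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning in a periodic zero-sum game involves two speeds: that at which the strategies rotate and that at which the payoffs repeat. For $2\times2$ games, Fujimoto, Ariu, and Abe showed that the time-average of gradient descent-ascent generically diverges when the ratio of these speeds is an integer, and converges otherwise. Their proof cuts a double integral into four regions and evaluates trigonometric sums. This study gives a self-contained proof that takes a few lines in each case. When the two strategies are written as one complex number, one period of learning is a rotation followed by a translation. If the rotation is trivial, the translations accumulate. If not, averaging this relation over time gives a linear equation for the time-average itself. The argument yields the speed of divergence, the limit, and the rate of convergence. We also prove that divergence is generic, which was previously only asserted.
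\end{abstract}

\section{Introduction}
Learning in games asks where players end up when each keeps adapting to the others. In a fixed zero-sum game with an interior Nash equilibrium, gradient descent-ascent (GDA) circles the equilibrium without approaching it~\citep{mertikopoulos2018}. Convergence is therefore sought in the ``time-average'' of the strategies.

The time-average is harder to predict when the payoffs repeat in time (``periodic'' games). For games whose equilibrium stays fixed, \citet{fiez2021} proved recurrence by means of the Poincar\'e map and showed that the time-average can miss the equilibrium, while \citet{feng2023} analyzed last iterates by Floquet theory. \citet{fujimoto2025} let the equilibrium move and discovered ``synchronization''. Their main result (Thms.~3 and~4 there) says that, in $2\times2$ games, the time-average generically diverges if the speed of learning is an integer multiple of the frequency of the game, and converges otherwise.

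Their proof is the only one that we know of. It solves the dynamics explicitly and writes the time-average as a double integral over a growing triangle. The triangle is then tiled by periods, and the tiles are sorted into four regions. For convergence, the regions are evaluated through single and double trigonometric sums, and the initial state needs a further sum.

We prove the same result from one identity, $z(t+L)=\lambda z(t)+b(t)$, where $z$ encodes both strategies and $L$ is the period. Divergence takes one integration by parts. Convergence is obtained by averaging the identity itself, so that the solution is never integrated. No region is divided, no series is summed, and nothing beyond elementary calculus is used. In addition, we prove that the divergent games are open and dense among the synchronized ones.

The ingredients are classical. The identity is variation of constants over one period, the usual starting point for periodic linear equations~\citep{floquet1883,massera1950}. The way in which we split off a periodic part of $z$ is a scalar case of the representations of \citet{kato2005} and \citet{naito2007}. Averaging an equation in place of its solution is how time-averages are found in Lotka--Volterra systems~\citep{hofbauer1998}, and the observation that a shift barely changes an average underlies the mean ergodic theorem~\citep{riesz1938}. Our contribution is the short proof obtained by combining these ideas, together with the proof of genericity. We invoke no theorem from these works.

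\section{Setting}
\subsection{Periodic Games}
Players ${\sf X}$ and ${\sf Y}$ have two actions each and use the strategies $\bs{x}=(x,1-x)$ and $\bs{y}=(y,1-y)$. At time $t$, ${\sf Y}$ pays $\bs{x}^{\rm T}\bs{U}(t)\bs{y}$ to ${\sf X}$.

\begin{definition}[$2\times2$ smooth periodic game]
A $2\times2$ smooth periodic game of frequency $\omega>0$ is a smooth map $\bs{U}=(u_{jk})_{jk}:\mathbb{R}\to\mathbb{R}^{2\times2}$ with period $L:=2\pi/\omega$.
\end{definition}

\subsection{Gradient Descent-Ascent}
Define
\begin{align}
    2f:=u_{11}-u_{12}-u_{21}+u_{22},\qquad 2g:=u_{22}-u_{12},\qquad 2h:=u_{22}-u_{21}.
\end{align}
Together with $u_{22}$, these are linear coordinates for $\bs{U}$, so that $f$, $g$, and $h$ can be varied independently. GDA is the system
\begin{align}
    \dot{x}=f(t)y-g(t),\qquad \dot{y}=-f(t)x+h(t)
    \label{gda}
\end{align}
(see Appendix~\ref{App_gda}). As in the theorems of \citet{fujimoto2025}, no boundary constraint is imposed, and $(x,y)$ ranges over $\mathbb{R}^2$. With $z:=x+iy$ and $q:=-g+ih$, Eqs.~\eqref{gda} become
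\begin{align}
    \dot{z}=-if(t)z+q(t).
    \label{gda_complex}
\end{align}

\subsection{Time-Average and Eigenvalue of Learning}
Below, ``periodic'' means continuous with period $L$. For a function $w$ and a periodic function $p$, we write
\begin{align}
    \bar{w}(T):=\frac{1}{T}\int_0^T w(t)\rmd t,\qquad \mean{p}:=\frac{1}{L}\int_0^L p(t)\rmd t.
\end{align}
The bar never denotes complex conjugation; thus $\bar{z}=\bar{x}+i\bar{y}$. A primitive of $p-\mean{p}$ is periodic and hence bounded, which gives
\begin{align}
    \bar{p}(T)=\mean{p}+O(1/T).
    \label{periodic_average}
\end{align}
Constants in $O(\cdot)$ may depend on the game and on $z(0)$.

In Eq.~\eqref{gda_complex}, $f(t)$ is the angular speed of the strategies, called the eigenvalue of learning. We set $\alpha:=\mean{f}$ and $F(t):=\int_0^t f(\tau)\rmd\tau$, so that $F(t+L)=F(t)+\alpha L$.

\section{Example: Eigenvalue Invariant Game}
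We first illustrate the method on the introductory example of \citet{fujimoto2025} and recover their Thms.~1 and~2. The general proof does not depend on this section.

\begin{example}[Eigenvalue invariant game]
\label{Exm}
The eigenvalue is a constant $f=\alpha>0$, and the equilibrium $z^*:=(h+ig)/\alpha$ moves as $z^*(t)=z_0^*+\Delta z^*\cos\omega t$, where $z_0^*,\Delta z^*\in\mathbb{C}$.
\end{example}

\subsection{Analysis of Eigenvalue Invariant Game}
Here, Eq.~\eqref{gda_complex} reads $\dot{z}=-i\alpha(z-z^*)$. Averaging this equation over $[0,T]$ gives
\begin{align}
    \bar{z}(T)=z_0^*+\frac{i\,z(T)}{\alpha T}+O(1/T).
    \label{exm_average}
\end{align}
Thus, only the growth of $z$ matters. It can be read from
\begin{align}
    \frac{\rm d}{{\rm d}t}\bigl(e^{i\alpha t}z\bigr)=i\alpha z_0^*e^{i\alpha t}+\frac{i\alpha}{2}\Delta z^*\bigl(e^{i(\alpha+\omega)t}+e^{i(\alpha-\omega)t}\bigr).
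    \label{exm_growth}
\end{align}

\subsection{Time-Average Analysis}
\begin{theorem}[Cycling for $\alpha/\omega=1$]
\label{Thm_cycle}
In Exm.~\ref{Exm} with $\alpha=\omega$, we have $\bar{z}(T)=z_0^*-\frac12\Delta z^*e^{-i\omega T}+O(1/T)$.
\end{theorem}
\begin{proof}
The last exponential in Eq.~\eqref{exm_growth} equals $1$, and the others have bounded primitives. Hence $z(T)=\frac{i\alpha}{2}\Delta z^*Te^{-i\omega T}+O(1)$. Insert this into Eq.~\eqref{exm_average}.
\end{proof}

\begin{theorem}[Convergence for $\alpha/\omega\neq1$]
In Exm.~\ref{Exm} with $\alpha\neq\omega$, we have $\bar{z}(T)=z_0^*+O(1/T)$.
\end{theorem}
\begin{proof}
Every term on the right of Eq.~\eqref{exm_growth} has a bounded primitive, so $z(T)=O(1)$ in Eq.~\eqref{exm_average}.
\end{proof}

\section{Theory on Eigenvalue Varying Games}
When $f$ varies, averaging Eq.~\eqref{gda_complex} produces the time-average of $fz$ and not that of $z$. We restore a constant coefficient by advancing time a whole period at once.

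\subsection{One Period of Learning Dynamics}
By Eq.~\eqref{gda_complex}, the derivative of $e^{iF}z$ is $e^{iF}q$. Integrate this over $[t,t+L]$ and divide by $e^{iF(t+L)}$. With $\lambda:=e^{-i\alpha L}=e^{-2\pi i\alpha/\omega}$, the result is
\begin{align}
    \boxed{\,z(t+L)=\lambda z(t)+b(t)\,},\qquad b(t):=\lambda\int_t^{t+L}q(\tau)e^{i(F(\tau)-F(t))}\rmd\tau.
    \label{identity}
\end{align}
The function $b$ does not involve the initial state. It is periodic, because the integrand is unchanged when $t$ and $\tau$ both increase by $L$. Moreover, $|\lambda|=1$, and $\lambda=1$ exactly when $\alpha/\omega\in\mathbb{Z}$.

\subsection{Time-Average Analysis}
We now prove the main result in full. A property is called \emph{generic} if it holds on an open and dense set, in the $C^\infty$ topology, of the games with given $\omega$ and $\alpha$.

\begin{theorem}[Divergence for $\alpha/\omega\in\mathbb{Z}$]
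\label{Thm_div}
Consider a $2\times2$ smooth periodic game with $\alpha/\omega\in\mathbb{Z}$, and let $K:=\mean{qe^{iF}}$ and $M:=\mean{e^{-iF}}$. For every initial state,
\begin{align}
    \bar{z}(T)=\tfrac12KM\,T+O(1).
    \label{speed}
\end{align}
Generically, the real and imaginary parts of $KM$ are both non-zero, so that both $\bar{x}(T)$ and $\bar{y}(T)$ diverge linearly in $T$.
\end{theorem}

\begin{proof}
Since $\lambda=1$, the function $e^{iF}$ is periodic, and Eq.~\eqref{identity} reads $z(t+L)=z(t)+LKe^{-iF(t)}$. In other words,
\begin{align}
    p(t):=z(t)-Kte^{-iF(t)}
    \label{trajectory}
\end{align}
is periodic. So is $E(t):=\int_0^t(e^{-iF(\tau)}-M)\rmd\tau$. Averaging $z=KMt+Kt\dot{E}+p$ and integrating $t\dot{E}$ by parts, we obtain
\begin{align}
    \bar{z}(T)=\tfrac12KM\,T+K\bigl(E(T)-\bar{E}(T)\bigr)+\bar{p}(T).
    \label{exact}
\end{align}
As $E$ and $p$ are bounded, Eq.~\eqref{speed} follows.

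\emph{Genericity.} The condition on $KM$ is open, because $K$ and $M$ depend continuously on the game. For density, suppose first that $M\neq0$. Adding the smooth periodic function $\delta e^{-iF}$ to $q$ adds $\delta M$ to $KM$, and a suitable, arbitrarily small $\delta\in\mathbb{C}$ puts $KM$ off both axes.

If $M=0$, first replace $f$ by $f\cdot(1+\varepsilon\cos F)$. This replaces $F$ by $F+\varepsilon\sin F$ and preserves $\alpha$, as $\sin F$ is periodic. The real part of $M$ becomes $\mean{\cos(F+\varepsilon\sin F)}$, whose derivative at $\varepsilon=0$ is $-\mean{\sin^2F}$. This is non-zero, since $\sin F\equiv0$ would force $F\equiv0$ and $M=1$. Thus, every sufficiently small $\varepsilon\neq0$ leads to the previous case.
\end{proof}

For all other ratios, the identity determines the limit directly.

\begin{theorem}[Convergence for $\alpha/\omega\notin\mathbb{Z}$]
\label{Thm_conv}
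Consider a $2\times2$ smooth periodic game with $\alpha/\omega\notin\mathbb{Z}$. For every initial state, $z$ is bounded and
\begin{align}
    \bar{z}(T)=\frac{\mean{b}}{1-\lambda}+O(1/T).
    \label{limit}
\end{align}
In particular, $\bar{x}(T)$ and $\bar{y}(T)$ have limits that are independent of the initial state.
\end{theorem}

\begin{proof}
By Eq.~\eqref{identity}, $w:=z-b/(1-\lambda)$ satisfies $w(t+L)=\lambda w(t)$. Hence $|w|$ is periodic, and $z$ is bounded. Now average Eq.~\eqref{identity} over $t\in[0,T]$:
\begin{align}
    \bar{z}(T)+\frac1T\left(\int_T^{T+L}z(t)\rmd t-\int_0^Lz(t)\rmd t\right)=\lambda\bar{z}(T)+\bar{b}(T).
\end{align}
Both integrals are bounded, so Eq.~\eqref{periodic_average} gives $(1-\lambda)\bar{z}(T)=\mean{b}+O(1/T)$.
\end{proof}

\subsection{Comparison and Interpretation}
\paragraph{Strength of the statements:} Thms.~\ref{Thm_div} and~\ref{Thm_conv} give the equally numbered theorems of \citet{fujimoto2025}, including the speed and the limit computed in their proofs (see Appendix~\ref{App_real}). The wording differs in two respects. First, they write $\mathbb{N}$ for our $\mathbb{Z}$, which is the same condition when $\alpha>0$. Their convergence proof divides by $1-\cos(2\pi\alpha/\omega)$ and so also excludes all integers, as it must by Thm.~\ref{Thm_div}. Second, they say that divergence is generic in the text preceding their theorem, whereas we put this in the statement. The qualification cannot be dropped, and Appendix~\ref{App_exception} describes the exceptions.

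\paragraph{Non-smooth wave shapes:} If $\bs{U}$ is only piecewise continuous, then $F$, $z$, and $b$ are still continuous and Eq.~\eqref{identity} still holds. The proofs of Eqs.~\eqref{speed} and~\eqref{limit} are therefore unchanged. This covers the square and triangle waves that \citet{fujimoto2025} examined numerically.

\paragraph{Two factors in divergence:} By Eq.~\eqref{trajectory}, $|K|$ is the speed at which the trajectory spirals outward. The factor $M$ is the mean position of the rotating unit vector $e^{-iF}$, and so measures how one-sided the rotation is. The time-average is unbounded exactly when both effects are present.

\section{Conclusion}
This study derived the synchronization theorems for $2\times2$ periodic games from a single relation between the strategies at times $t$ and $t+L$. The divergent and convergent regimes correspond to $\lambda=1$ and $\lambda\neq1$ in this relation. Because the speed of divergence appears as a product of two means, its genericity could be checked one factor at a time.

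Like the original theorems, ours concern two actions and no boundary constraint. With more actions, $\lambda$ becomes an orthogonal matrix that depends on $t$ and has no closed form in general. With the boundary constraint, one period of learning is no longer an affine map. Explaining the experiments of \citet{fujimoto2025} in these two settings is left for future work.

\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Derivation of equations}
\subsection{Derivation of Eqs.~\eqref{gda}}
\label{App_gda}
In GDA, ${\sf X}$ accumulates payoffs by $\dot{\bs{x}}^\dagger=\bs{U}\bs{y}$ and plays the maximizer of $\bs{x}\cdot\bs{x}^\dagger-\|\bs{x}\|_2^2/2$. Without the boundary constraint, this maximizer is $x=(1+x_1^\dagger-x_2^\dagger)/2$. Therefore,
\begin{align}
    \dot{x}=\tfrac12\bigl((u_{11}-u_{21})y+(u_{12}-u_{22})(1-y)\bigr)=fy-g.
\end{align}
The same calculation with $\dot{\bs{y}}^\dagger=-\bs{U}^{\rm T}\bs{x}$ gives $\dot{y}=-fx+h$.

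\subsection{Real forms of Eqs.~\eqref{speed} and~\eqref{limit}}
\label{App_real}
This subsection serves only to compare our constants with those of \citet{fujimoto2025}. With $\theta:=F(t)-F(\tau)$, let
\begin{align}
    k(t,\tau):=q(\tau)e^{-i\theta}=\bigl(h(\tau)\sin\theta-g(\tau)\cos\theta\bigr)+i\bigl(g(\tau)\sin\theta+h(\tau)\cos\theta\bigr).
\end{align}
For $\alpha/\omega\in\mathbb{Z}$, the speed in Eq.~\eqref{speed} is
\begin{align}
    \frac12KM=\frac{1}{2L^2}\int_0^L\!\!\int_0^Lk\rmd\tau\rmd t.
\end{align}
Its real and imaginary parts are the two speeds in their Appendix~C.3.

For $\alpha/\omega\notin\mathbb{Z}$ and $0\le t\le L$, the relation $\lambda k(t,\tau+L)=k(t,\tau)$ gives
\begin{align}
    b(t)=\lambda\int_t^Lk\rmd\tau+\int_0^tk\rmd\tau=\lambda\int_0^Lk\rmd\tau+(1-\lambda)\int_0^tk\rmd\tau.
\end{align}
Since $\lambda/(1-\lambda)=-\frac12(1+i\cot(\pi\alpha/\omega))$, the limit in Eq.~\eqref{limit} is
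\begin{align}
    \frac{\mean{b}}{1-\lambda}=\frac1L\int_0^L\!\!\int_0^tk\rmd\tau\rmd t-\frac{1+i\cot(\pi\alpha/\omega)}{2L}\int_0^L\!\!\int_0^Lk\rmd\tau\rmd t.
\end{align}
The real part agrees with the terms evaluated for $\bar{x}$ in their Appendix~C.4. The closing display of that appendix appears to contain misprints: sine and cosine are interchanged in the cotangent terms, and the sign of $h$ is reversed in the first integral for $\bar{y}$.

\section{Discussion of exceptional games in Thm.~\ref{Thm_div}}
\label{App_exception}
Let $\alpha/\omega\in\mathbb{Z}$. By Eqs.~\eqref{periodic_average} and~\eqref{exact},
\begin{align}
    \bar{z}(T)=\tfrac12KM\,T+K\bigl(E(T)-\mean{E}\bigr)+\mean{p}+O(1/T).
\end{align}
Hence exactly one of the following occurs, regardless of the initial state.
\begin{itemize}
\item If $KM\neq0$, at least one of $\bar{x}$ and $\bar{y}$ diverges linearly. Both do unless $KM$ is real or purely imaginary.
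\item If $K\neq0$ and $M=0$, the trajectory is unbounded and its time-average is bounded. The time-average does not converge, because the periodic function $E$ has $|\dot{E}|=1$ and so is not constant. Thm.~\ref{Thm_cycle} with $\Delta z^*\neq0$ is an instance.
\item If $K=0$, the trajectory $z=p$ is periodic, and its time-average converges. A time-invariant game with $\alpha\neq0$ is an instance.
\end{itemize}

\end{document}
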